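\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\sn}[1]{\|#1\|_{*}}

\title{The Bit Cost of Linear Speedup for Distributed Nonconvex Optimization on Every Connected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how many bits $n$ networked agents must transmit to optimize a smooth nonconvex function of $d$ variables at the linear speedup rate $\OO(1/\sqrt{nT})$, where $T$ counts iterations. The compressed primal--dual method of Xie \textit{et al.} reaches this rate with $T$ compressed messages per agent. We give a tree-based stochastic gradient descent (SGD) algorithm that reaches it with $\OO(\sqrt{nT}\log n)$ messages per agent, for the same compressors and under weaker assumptions. With a suitable quantizer it sends $\OO(d\,\Gamma\sqrt{nT})$ bits in total, where $\Gamma$ is the sum of the packing numbers of the graph. Our main result is that, in high dimension, this amount is optimal up to a constant factor on every connected graph, among all randomized algorithms and all encodings. In particular, hypercubes, binary trees and square grids cost as little as the complete graph, whereas rings and paths cost a factor $\Theta(\log n)$ more.
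\end{abstract}

\section{Introduction}

Many learning and estimation tasks ask $n$ agents to minimize the average of their private cost functions from noisy gradients. For smooth nonconvex costs, $T$ gradients per agent can reduce the expected squared gradient norm to order $1/\sqrt{nT}$, and in general no further~\cite{arjevani}. An algorithm with this rate has \emph{linear speedup}: it reaches accuracy $\epsilon^2$ in $\OO(1/(n\epsilon^4))$ iterations.

When the dimension $d$ is large, messages are compressed. Koloskova \textit{et al.}~\cite{choco} obtained linear speedup with compression for bounded gradients. Xie \textit{et al.}~\cite{xie} dropped that condition. Their algorithm CP-SGD has the rate $\OO(1/\sqrt{nT})+\OO(n/T)$ for every compressor with bounded relative error. MoTEF~\cite{motef} and CED-EF~\cite{cedef} come with explicit dependence on the graph and on the compression quality $\varphi$. All these methods transmit in every iteration. The iteration bounds of the last two contain a term of order $1/(\varphi\epsilon^3)$, so a sparsifier that keeps $\varphi d$ coordinates gives at best $d/\epsilon^3$ coordinates per agent. Mini-batches reduce the exponent to two. See Huang \textit{et al.}~\cite{neolithic}, who use a server and lose logarithmic factors, and Tyurin~\cite{tyurin}, who sends exact real numbers along trees.

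Less is known about what is necessary. The lower bounds of~\cite{neolithic} concern zero-respecting algorithms and an adversarial compressor. Those of~\cite{tyurin}, which is the closest work for general graphs, concern the running time of zero-respecting algorithms with data-independent sparsifiers, and leave other algorithms and compressors open. Bounds in bits for arbitrary encodings are known for quadratic costs~\cite{korhonen,kim} and for mean estimation with a server or a blackboard~\cite{zhang,bgmnw,barnes}. Rate--distortion bounds for averaging once over a network appear in~\cite{su,yang}. These results do not say how the bit cost of linear speedup depends on the graph.

We show that this cost is governed by a single number $\Gamma$, the sum of the packing numbers of the graph. Our contributions are the following.
\begin{enumerate}
\item For every compressor allowed in~\cite{xie}, a Compressed Tree SGD algorithm (CT-SGD) has linear speedup with $\OO(\varphi^{-1}\sqrt{nT}\log n)$ messages per agent in place of $T$. Smoothness and variance need to be bounded only on average over the agents (Theorem~\ref{th:general}).
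\item With stochastic rounding and a suitable tree, CT-SGD keeps linear speedup and sends $\OO(d\,\Gamma/\epsilon^2)$ bits in total, with no hidden logarithmic factor (Theorem~\ref{th:upper}).
\item On every connected graph and in high dimension, every algorithm with linear speedup sends $\Omega(d\,\Gamma/\epsilon^2)$ bits (Theorem~\ref{th:lower}). This is the main result.
\end{enumerate}

Section~\ref{sec:pre} sets up the model. Section~\ref{sec:alg} presents the algorithm and the theorems, Section~\ref{sec:ex} evaluates them on common graphs, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\emph{Notations}: $\|\cdot\|$ is the Euclidean or the operator norm. Entropy $\HH$ and mutual information $\II$ are measured in nats. The letters $c$ and $C$ denote positive universal constants, and $c_\kappa$ and $C_\kappa$ denote positive constants that depend only on $\kappa$. Their values may change between occurrences. For a set $A$ of agents, $X_A=(X_i)_{i\in A}$ and $\pi(A)=\sum_{i\in A}\pi_i$.

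\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Distributed Optimization}
The agents $\V=\{1,\dots,n\}$, $n\ge2$, seek a stationary point of
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\R^d .
\]
An \emph{algorithm} runs for $T$ iterations. In iteration $t$, agent $i$ chooses a query $x_{i,t}$, receives a stochastic gradient $g_i(x_{i,t},\xi_{i,t})$, and then broadcasts a possibly empty message to its neighbors. Queries and messages are arbitrary measurable functions of a shared random seed and of what the agent has received so far. The output $\hat x$ may be any measurable function of the seed and of the histories of \emph{all} agents. This includes the network average at a random iteration, which is the point evaluated in~\cite{xie}.

Except in Theorem~\ref{th:general}, messages are binary strings. The \emph{bit cost} is the expected total length of all messages, with each broadcast counted once.

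\subsection{Graph Theory}
Neighbors are given by an undirected graph $\mathcal G$ on $\V$, which is known to the agents.
\begin{assumption}\label{as:graph}
Any two agents are joined by a path in $\mathcal G$.
\end{assumption}
Let $D$ be the diameter of $\mathcal G$. The \emph{packing number} $P_r$ is the largest size of a set of agents whose pairwise distances exceed $r$. Define
\begin{equation}
\Gamma=\sum_{r=0}^{D-1}P_r .
\end{equation}
The balls of radius $\lfloor r/2\rfloor$ around the points of such a set are disjoint. Hence $P_r\le2n/(r+1)$ for $r<D$, and $n\le\Gamma\le2n(1+\ln D)$.

\subsection{Assumptions}
Let $L,\sigma,\Delta,\zeta$ be positive numbers.
\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L_i$-Lipschitz, and $\frac1n\sum_iL_i\le L$.
\end{assumption}
\begin{assumption}\label{as:noise}
The seed and all the $\xi_{i,t}$ are mutually independent. For every $x$, we have $\E g_i(x,\xi_{i,t})=\nabla f_i(x)$ and $\E\|g_i(x,\xi_{i,t})-\nabla f_i(x)\|^2\le\sigma_i^2$, where $\frac1n\sum_i\sigma_i^2\le\sigma^2$.
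\end{assumption}
\begin{assumption}\label{as:init}
$f(0)-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(0)\|\le\zeta$.
\end{assumption}
\begin{remark}
We call an instance \emph{uniform} if $L_i\le L$ and $\sigma_i\le\sigma$ for all $i$. This is the setting of~\cite{xie}. The number $\zeta$ refers only to the starting point, so no bound on data heterogeneity is imposed.
\end{remark}

\subsection{Compression Method}
The first encoder is built from any compressor of the class used in~\cite{xie}.
\begin{assumption}\label{as:comp}
There are $\varphi\in(0,1]$ and $\alpha>0$ with $\E\|\mathcal C(u)/\alpha-u\|^2\le(1-\varphi)\|u\|^2$ for all $u\in\R^d$. Each call of $\mathcal C$ uses fresh randomness.
\end{assumption}
\begin{itemize}
\item \emph{Repeated compression}~\cite{neolithic}. Put $y^0=0$, $y^{j+1}=y^j+\mathcal C(u-y^j)/\alpha$ and $\mathcal C^R(u)=y^R$. This takes $R$ compressed messages, and by induction
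\begin{equation}\label{eq:rep}
\E\|\mathcal C^R(u)-u\|^2\le(1-\varphi)^R\|u\|^2 .
\end{equation}
\item \emph{Stochastic rounding with Elias coding}, as in~\cite{qsgd}. The map $Q_\delta$ rounds each coordinate at random, without bias, to an adjacent multiple of $\delta$. Thus $\E\|Q_\delta(u)-u\|^2\le d\delta^2/4$. An integer $j$ has a prefix-free code of at most $2\log_2(1+|j|)+2$ bits. By concavity, a vector $y\in\delta\mathbb Z^d$ takes at most
\begin{equation}\label{eq:len}
2d\log_2\big(2+2\|y\|/(\delta\sqrt d)\big)\quad\text{bits.}
\end{equation}
\end{itemize}

\section{Compressed Tree SGD Algorithm}\label{sec:alg}

\subsection{Algorithm Description}
CT-SGD combines three known devices: mini-batches, summation along a spanning tree~\cite{relay,tyurin}, and compression of differences~\cite{diana,ef21}. Its bit cost depends on the choice of the tree. We use the tree of Lemma~\ref{lem:tree} in Appendix~\ref{app:lem}, which has root $o$ and height at most $4D$. An encoder $Q^\uparrow$ is used toward the root and an encoder $Q^\downarrow$ away from it. All agents hold the same iterate, so there is no consensus error.

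\begin{algorithm}[h]
\caption{CT-SGD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of epochs $K$, batch size $m$, encoders $Q^\uparrow$ and $Q^\downarrow$.
\STATE \textbf{Initialization:} $x_0=0$, and $\hat s_{i,-1}=0$ for $i\ne o$.
\FOR{$k=0,\dots,K-1$}
\STATE Each agent $i$ computes the average $g_{i,k}$ of $m$ stochastic gradients at $x_k$.
\STATE From the leaves upward, agent $i$ forms $s_{i,k}=g_{i,k}+\sum_{j\text{ child of }i}\hat s_{j,k}$. If $i\ne o$, it sends $Q^\uparrow(s_{i,k}-\hat s_{i,k-1})$. Both $i$ and its parent add this vector to $\hat s_{i,k-1}$ to get $\hat s_{i,k}$.
\STATE The root sends $q_k=Q^\downarrow(s_{o,k}/n)$, which is relayed unchanged down the tree.
\STATE Each agent sets $x_{k+1}=x_k-q_k/(4L)$.
\ENDFOR
\STATE \textbf{Output:} $\hat x=x_k$ with $k$ uniform in $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

An epoch takes at most $m+8DR$ iterations with repeated compression, and at most $m+8D$ with rounding.

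\subsection{Convergence Analysis of CT-SGD}
We begin with general compressors.
\begin{theorem}\label{th:general}
Let Assumptions~\ref{as:graph}--\ref{as:comp} hold. Take $Q^\uparrow=Q^\downarrow=\mathcal C^R$ with $R=\lceil2\varphi^{-1}\ln(16n)\rceil$, $m=\lceil\sqrt{T/n}\rceil$ and $K=\lfloor T/(m+8DR)\rfloor$, and suppose $K\ge1$. Then CT-SGD stops within $T$ iterations, each agent sends at most $2R\sqrt{nT}$ compressed messages, and
\[
\E\|\nabla f(\hat x)\|^2\le\frac{16L\Delta+2\zeta^2+4\sigma^2}{\sqrt{nT}}+\frac{18(8L\Delta+\zeta^2)DR}{T}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:general}.
\end{proof}

We now count bits. For an accuracy $\epsilon>0$, write $N=L\Delta/\epsilon^2$.
\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:graph}--\ref{as:init} hold and let $N\ge1$. Take $Q^\uparrow=Q_{\epsilon\sqrt{n/d}}$, $Q^\downarrow=Q_{\epsilon/\sqrt d}$, $K=\lceil32N\rceil$ and $m=\lceil4\sigma^2/(n\epsilon^2)\rceil$. Then $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$, and the number of iterations $T$ and the bit cost $B$ satisfy
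\[
T\le33N\Big(\frac{4\sigma^2}{n\epsilon^2}+9D\Big),\qquad
B\le Cd\Big(\Gamma N+n\ln\Big(1+\frac\zeta\epsilon\Big)\Big).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

\subsection{Optimality of CT-SGD}
In the next theorem, $\kappa$ is the constant in the linear speedup guarantee.
\begin{theorem}\label{th:lower}
For each $\kappa\ge1$ there are $c_\kappa,C_\kappa>0$ with the following property. Let $\mathcal G$ be any connected graph, let $\zeta\ge\sqrt{L\Delta}$, and suppose
\begin{equation}\label{eq:regime}
T\le\kappa\frac{L\Delta\sigma^2}{n\epsilon^4},\qquad N\ge C_\kappa,\qquad d\ge C_\kappa\frac{L\Delta+\sigma^2}{\epsilon^2}\ln(nd).
\end{equation}
\begin{enumerate}
\item[(i)] If a $T$-iteration algorithm has $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$ and bit cost at most $B$ on all instances that satisfy Assumptions~\ref{as:smooth}--\ref{as:init}, then
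\begin{equation}\label{eq:lower}
B\ge c_\kappa\,d\,\Gamma N .
\end{equation}
\item[(ii)] If these guarantees hold only on the uniform instances, then $B\ge c_\kappa dnN$. If in addition $\mathcal G$ is a path, a ring, or a rectangular grid or torus, then~\eqref{eq:lower} still holds.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

Substituting $\epsilon^2=\sqrt{\kappa L\Delta\sigma^2/(nT)}$ in Theorems~\ref{th:upper} and~\ref{th:lower} gives the following statement.
\begin{corollary}\label{cor}
Let $\kappa\ge429$, $\zeta=\sqrt{L\Delta}$ and $T\ge\kappa nD^2L\Delta/\sigma^2$, and suppose that~\eqref{eq:regime} holds for this $\epsilon$. Under Assumptions~\ref{as:graph}--\ref{as:init}, the least worst-case bit cost $B^\star$ of a $T$-iteration algorithm with $\E\|\nabla f(\hat x)\|^2\le\sqrt{\kappa L\Delta\sigma^2/(nT)}$ satisfies
\[
c_\kappa\,d\,\Gamma\frac{\sqrt{nTL\Delta}}{\sigma}\le B^\star\le C_\kappa\,d\,\Gamma\frac{\sqrt{nTL\Delta}}{\sigma}.
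\]
\end{corollary}
\begin{remark}
Theorem~\ref{th:lower} applies to CP-SGD, MoTEF and CED-EF with every compressor whose output is encoded in bits, including Top-$k$. If each agent sends at most $b_0$ bits per iteration, then $B\le nb_0T$. In the range~\eqref{eq:regime}, the rate of Corollary~\ref{cor} then requires $T\ge c_\kappa(d\,\Gamma/b_0)^2L\Delta/(n\sigma^2)$. On a ring this is of order $n(d/b_0)^2\ln^2n$, even for uniform instances.
\end{remark}
\begin{remark}
For fixed $L,\Delta,\sigma$, the lower bound needs $d$ to be at least of order $\sqrt{nT}\log(nT)$. The upper bounds hold in every dimension. The constant $c_\kappa$ is very small and has not been optimized. Unlike CP-SGD, CT-SGD needs a precomputed tree and a common starting point.
\end{remark}

\section{Examples}\label{sec:ex}
Our results are worst-case statements, and we report no experiments. Table~\ref{tab} lists $\Gamma/n$. By Theorems~\ref{th:upper} and~\ref{th:lower}(ii), each entry is the order of the optimal number of bits per agent, in units of $dN$, also under the assumptions of~\cite{xie}.

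\begin{table}[h]
\centering
\caption{Bits per agent needed for linear speedup, in units of $dN$.}\label{tab}
\begin{tabular}{lc}\hline
Graph & $\Gamma/n$\\\hline
complete graph, star, hypercube, complete binary tree & $\Theta(1)$\\
$w\times l$ grid or torus, $w\le l$, $n=wl$ & $\Theta(1+(\ln n)/w)$\\
path, ring & $\Theta(\ln n)$\\\hline
\end{tabular}
\end{table}

Complete graphs and stars have $D\le2$. In a hypercube or a complete binary tree, a ball of radius $\lfloor r/2\rfloor$ with $r<D$ contains at least $2^{\lfloor r/4\rfloor}$ agents, so $\Gamma=\OO(n)$. In a grid or torus, a box of side $\lfloor r/2\rfloor+1$ contains at most one point of a packing, and a single row shows $P_r\ge\lfloor l/(r+1)\rfloor$. Summing over $r$ gives $\Gamma=\Theta(n+l\ln l)$. Paths and rings are the case $w=1$.

Thus every order between $1$ and $\ln n$ occurs. A large diameter alone is not costly: a torus of width $\ln n$ has diameter of order $n/\ln n$, yet it needs the same order of bits as the complete graph.

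\section{Conclusion}\label{sec:con}
In high dimension, linear speedup for smooth nonconvex costs requires $\Theta(d\,\Gamma L\Delta/\epsilon^2)$ bits on every connected graph, and CT-SGD attains this amount. The cost in low dimension is not determined here. For uniform instances we determined the cost on the graphs of Table~\ref{tab} and whenever $\Gamma=\OO(n)$. On other graphs our bounds for that smaller class differ by the factor $\Gamma/n\le2(1+\ln D)$.

\appendices
\section{Supporting Lemmas}\label{app:lem}
\begin{lemma}\label{lem:gauss}
(a) \cite{gross} If $\theta\sim\mathcal N(0,I_p)$ and $\phi$ is smooth, positive and bounded, then $\E[\phi\ln\phi]-\E\phi\,\ln\E\phi\le\frac12\E[\|\nabla\phi\|^2/\phi]$, where $\phi$ is evaluated at $\theta$.

(b) \cite{ds} The singular values of a $p\times K$ standard Gaussian matrix, $K\le p$, all lie within $\sqrt K+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

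(c) If $Y\sim\mathcal N(0,\nu I_p)$ and $\Pi$ is discrete, then $\E\|\E[Y\mid\Pi]\|^2\le\nu\min\{p,2\II(Y;\Pi)\}$.
\end{lemma}
\begin{proof}[Proof of (c)]
The first bound is Jensen's inequality. By the Donsker--Varadhan formula, a law with mean $\mu$ has divergence at least $\sup_h(\langle h,\mu\rangle-\nu\|h\|^2/2)=\|\mu\|^2/(2\nu)$ from $\mathcal N(0,\nu I_p)$. Apply this to the law of $Y$ given $\Pi$, and average.
\end{proof}

\begin{lemma}\label{lem:pack}
If $1\le r'\le r<D$, then $rP_r\le8r'P_{r'}$.
\end{lemma}
\begin{proof}
This is clear for $r'\ge r/2$. Otherwise take $P_r\ge2$ agents at pairwise distances above $r$. From each, follow a shortest path toward another one, and select the vertices at distances $0,r'+1,2(r'+1),\dots$ up to $r/4$. Each path gives at least $r/(8r')$ vertices, and any two selected vertices are more than $r'$ apart.
\end{proof}

In a rooted tree, let $\T_i$ be the subtree rooted at $i$, and let $h_i$ be its height. The next proof uses the shortcut device of shallow-light trees~\cite{kry}. See~\cite{goel} for related aggregation trees.
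\begin{lemma}\label{lem:tree}
For any root $o$ there is a spanning tree of $\mathcal G$ with $h_o\le4D$ and $\sum_i\ln(1+h_i)\le C\Gamma$.
\end{lemma}
\begin{proof}
Put $t_0=D$ and $t_{k+1}=\lfloor\sqrt{t_k}\rfloor$ until $t_J=1$, so that $t_{k+1}\le t_k/2$. Let $Z_k\ni o$ be a maximal set with pairwise distances above $t_k$. Every agent is within $t_k$ of $Z_k$. We build increasing sets $\V_k\supseteq Z_k$, starting from $\V_0=Z_0=\{o\}$.

Let $1\le k\le J$. Joining points of $Z_k$ at distance at most $2t_k+1$ gives a connected graph on $Z_k$. Hence some walk from $o$ of length at most $6t_kP_{t_k}$ visits all of $Z_k$. After every $t_{k-1}$ steps of this walk, add a shortest path to $Z_{k-1}$. Let $\V_k$ consist of $\V_{k-1}$, the walk and these paths. Then $|\V_k\setminus\V_{k-1}|\le12t_kP_{t_k}$, and every vertex of $\V_k$ reaches $\V_{k-1}$ in at most $2t_{k-1}$ steps inside $\V_k$. The second property also holds for $\V_{J+1}=\V$.

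Attach each $\V_k\setminus\V_{k-1}$ to $\V_{k-1}$ by a breadth-first forest inside $\V_k$. A vertex added at step $k$ has $h_i\le2(t_{k-1}+\dots+t_J)\le4t_{k-1}$, and likewise $h_o\le4D$. Since $t_{k-1}<(t_k+1)^2$,
\[
\sum_i\ln(1+h_i)\le Cn+C\sum_{k=1}^{J-1}t_kP_{t_k}\ln t_k .
\]
By Lemma~\ref{lem:pack}, $t_kP_{t_k}\ln t_k\le C\sum_{t_{k+1}<r\le t_k}P_r$. Summing over $k$ proves the claim.
\end{proof}

\section{The Proof of Theorem~\ref{th:general}}\label{app:general}
For a random sequence $(y_k)$, write $\sn{y}^2=\frac1K\sum_{k=0}^{K-1}\E\|y_k\|^2$. All such norms below are finite, by induction over the steps of the algorithm. Write $\nabla f$ for the sequence $(\nabla f(x_k))$, so that $\sn{\nabla f}^2=\E\|\nabla f(\hat x)\|^2$. Since $f$ is $L$-smooth,
\[
8L\big(f(x_{k+1})-f(x_k)\big)\le-\|\nabla f(x_k)\|^2-\tfrac34\|q_k\|^2+\|q_k-\nabla f(x_k)\|^2 .
\]
Summing over $k$ gives
\begin{equation}\label{eq:descent}
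\sn{\nabla f}^2+\tfrac34\sn{q}^2\le8L\Delta/K+\sn{q-\nabla f}^2 .
\end{equation}
Let $G_{i,k}=\sum_{j\in\T_i}g_{j,k}$, and let $e_{i,k}=\hat s_{i,k}-s_{i,k}$ for $i\ne o$. Quantities with index $-1$ are zero. Induction from the leaves gives
\begin{equation}\label{eq:sum}
s_{i,k}=G_{i,k}+\sum_{j\in\T_i\setminus\{i\}}e_{j,k},\qquad \hat s_{i,k}=G_{i,k}+\sum_{j\in\T_i}e_{j,k}.
\end{equation}
Both~\eqref{eq:descent} and~\eqref{eq:sum} hold for any encoders.

Put $\nu=\sigma/\sqrt{nm}$, $A=\zeta/\sqrt K+\sn{q}/4+2\nu$ and $E=\sum_{i\ne o}\sn{e_i}$. Split $G_{i,k}-G_{i,k-1}$ into the initial gradient, the change of the gradient and the noise. This shows that the sequence has norm at most $nA$. By~\eqref{eq:sum}, the inputs of $Q^\uparrow$ at agent $i$ have norm at most $nA+2E$.

Since $(1-\varphi)^{R/2}\le1/(16n)$, inequality~\eqref{eq:rep} gives $E\le(nA+2E)/16$, that is, $E/n\le A/14$. It also gives $\sn{q-s_o/n}\le\sn{s_o/n}/32$, and hence $\sn{q-s_o/n}\le\sn{q}/31$. Therefore
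\[
\sn{q-\nabla f}\le\nu+\frac A{14}+\frac{\sn{q}}{31}\le\frac87\nu+\frac{\zeta}{14\sqrt K}+\frac{\sn{q}}{14}.
\]
The square of the right side is at most $4\nu^2+\zeta^2/K+\frac34\sn{q}^2$. Now~\eqref{eq:descent} yields
\[
\sn{\nabla f}^2\le\frac{8L\Delta+\zeta^2}{K}+\frac{4\sigma^2}{nm}.
\]
The rate follows from $1/K\le2(m+8DR)/T\le2/\sqrt{nT}+18DR/T$. An agent sends at most $2R$ messages per epoch, and $K\le T/m\le\sqrt{nT}$. \qed

\section{The Proof of Theorem~\ref{th:upper}}\label{app:upper}
The bound on $T$ follows from $T\le K(m+8D)$. The gradient noises and the rounding errors are martingale differences. So~\eqref{eq:sum} gives
\[
\E\|q_k-\nabla f(x_k)\|^2\le\frac{\sigma^2}{nm}+\frac{n}{n^2}\cdot\frac{n\epsilon^2}4+\frac{\epsilon^2}4\le\frac{3\epsilon^2}4 .
\]
By~\eqref{eq:descent}, $\sn{\nabla f}^2+\frac34\sn{q}^2\le\epsilon^2$. This proves the accuracy and shows $\sn{q}\le2\epsilon$.

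Give agent $j$ the weight $1+L_j/L+\sigma_j^2/\sigma^2+\|\nabla f_j(0)\|/\zeta$, and let $M_i\ge1$ be the total weight of $\T_i$. All weights add up to at most $4n$. Subtrees of equal height are disjoint, so $\sum_iM_i/(1+h_i)^2\le7n$. Using $\ln y\le y$ and Lemma~\ref{lem:tree},
\begin{equation}\label{eq:mass}
\sum_i\ln M_i\le7n+2\sum_i\ln(1+h_i)\le C\Gamma .
\end{equation}

The upward message of agent $i$ is $\hat s_{i,k}-\hat s_{i,k-1}$. By~\eqref{eq:sum} and $\sigma/\sqrt m\le\epsilon\sqrt n/2$, its expected norm is at most $M_i(\zeta+\epsilon\sqrt n)$ for $k=0$, and at most $M_i(\E\|q_{k-1}\|/4+2\epsilon\sqrt n)$ for $k\ge1$. By~\eqref{eq:len} and Jensen's inequality, the expected total length of these messages is at most
\[
2d\log_2\big(2+2M_i(1+\zeta/\epsilon)\big)+2dK\log_2(2+5M_i).
\]
In the same way, the downward messages of one agent take at most $2dK\log_26$ bits in expectation. Summing over $i$ and using~\eqref{eq:mass} gives the bound on $B$. \qed

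\section{The Proof of Theorem~\ref{th:lower}}\label{app:lower}
We construct a function that forces the network to solve $\Omega(N)$ estimation problems in succession, each in dimension at least $d/2$. We then distribute the signal over the graph so that one such problem costs $\Omega(d\,\Gamma)$ bits.

\subsection{The hard functions}
The hidden chain, the map $\rho$ and the quadratic term below follow~\cite{carmon,arjevani}. We add a register $y$, in which a new high-dimensional key has to be entered to pass each link. For recent query lower bounds in which the dimension or the number of summands multiplies the accuracy cost, see~\cite{xia,peng}.

For $1\le K\le d/2$, let $d_0=\lfloor d/(2K)\rfloor$ and $p=d-Kd_0\ge d/2$. Write $x=(w_1,\dots,w_K,y)$ with $w_k\in\R^{d_0}$ and $y\in\R^p$. Draw independently $u_k$ uniform on $\{\pm d_0^{-1/2}\}^{d_0}$ and $\theta_k\sim\mathcal N(0,I_p)$. Put $v_k=\theta_k/\sqrt p$ and $V=[v_1,\dots,v_K]$. Call the draw \emph{regular} if all singular values of $V$ lie in $[0.995,1.005]$.

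In any dimension, let $\rho(w)=w/\sqrt{1+\|w\|^2}$. Fix a nondecreasing $C^2$ function $\Psi$ with $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[\frac34,\infty)$ and $\Psi'\le8$. Let $\Phi(t)=\frac{16}3\max\{t-\frac14,0\}^3$, so that $\Phi'\ge1$ on $[\frac12,\infty)$. With $z_0=1$, define for $1\le k\le K$
\[
z_k=\langle u_k,\rho(w_k)\rangle,\qquad a_k=\langle v_k,\rho(y)\rangle,\qquad \gamma_k=\Psi(z_{k-1})-\Psi(z_k).
\]
With $A_1=800$, $A_2=10^6$ and $A_3=10^8$, let $F=F^0+F^{\rm lock}+F^{\rm key}$, where
\begin{align*}
F^0&=\tfrac12\|x\|^2-A_3\sum_{k=1}^K\Phi(z_k)-A_1\sum_{k=1}^{K-1}\Psi(z_{k+1})z_k,\\
F^{\rm lock}&=-A_1\sum_{k=1}^K\Psi(a_k)z_k,\qquad F^{\rm key}=-A_2\langle\rho(\gamma),a\rangle .
\end{align*}

\begin{lemma}\label{lem:hard}
There is a universal $C_1\ge1$ such that, for every regular draw:

(a) $F^0$, $F^{\rm lock}$ and $F^{\rm key}$ are $C_1$-smooth, $F(0)-\inf F\le C_1K$, $\nabla F^0(0)=\nabla F^{\rm lock}(0)=0$, and $\|\nabla F^{\rm key}(0)\|\le C_1$;

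(b) $\|\nabla F(x)\|>1$ whenever $z_K<1/2$.
\end{lemma}
\begin{proof}
(a) We have $\|\rho\|\le1$, $\|\mathrm D\rho\|\le1$ and $\|\mathrm D^2\rho[h,h]\|\le6\|h\|^2$. Bounds on first and second derivatives survive composition. They also survive blockwise application, because $\sum_k\|h_k\|^4\le\|h\|^4$. So the maps from $x$ to $z$, $a$ and $\rho(\gamma)$ have universally bounded first and second derivatives. Since $a$ and $\rho(\gamma)$ are bounded, $F^{\rm key}$ has a bounded Hessian.

At most four $a_k$ exceed $1/2$, since $\|a\|\le1.005$. Thus $F^{\rm lock}$, as a function of $(a,z)$, has a bounded gradient, and its Hessian is block diagonal with bounded $2\times2$ blocks. The chain rule bounds its Hessian in $x$. Each term of the sums in $F^0$ has a bounded Hessian and involves at most two consecutive blocks, so $F^0$ has a bounded Hessian too. The remaining claims follow from $|z_k|\le1$ and from $z_k=a_k=0$ at $x=0$ for $k\ge1$.

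(b) We first show that, for vectors $w$ and $h$,
\begin{equation}\label{eq:align}
\|w-\mathrm D\rho(w)h\|\le1,\ \ \|h\|\ge800\quad\Longrightarrow\quad\langle h,\rho(w)\rangle\ge0.96\|h\| .
\end{equation}
Let $e=w-\mathrm D\rho(w)h$ and $t=\|w\|$. Since $\mathrm D\rho(w)^{-1}=\sqrt{1+t^2}\,(I+ww^\top)$, we have $h=\sqrt{1+t^2}\,(\mu w-e)$ with $\mu=1+t^2-\langle w,e\rangle$. We also have $\|h\|\le(1+t^2)^{3/2}(1+t)$, which forces $t>5$. Then $\mu t\ge105$, so the cosine of the angle between $h$ and $w$ is at least $104/106$. As $\|\rho(w)\|\ge5/\sqrt{26}$, this proves~\eqref{eq:align}.

Suppose that $\|\nabla F(x)\|\le1$ and $z_K<1/2$. We have $\nabla_{w_k}F=w_k-\mathrm D\rho(w_k)(\lambda_ku_k)$, where
\[
\lambda_k=A_3\Phi'(z_k)+A_1\Psi(z_{k+1})+A_1\Psi(a_k)+\Psi'(z_k)\omega_k,\qquad|\omega_k|\le A_1+3A_2,
\]
and $z_{K+1}=0$. By~\eqref{eq:align},
\begin{equation}\label{eq:push}
\lambda_k\ge800\quad\Longrightarrow\quad z_k\ge0.96 .
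\end{equation}
If $z_k\in[\frac12,\frac34]$, then $\lambda_k\ge A_3-8(A_1+3A_2)\ge800$, which contradicts~\eqref{eq:push}. So $\Psi'(z_k)=0$ and $\Psi(z_k)\in\{0,1\}$ for all $k$. Now~\eqref{eq:push} shows that $\Psi(z_{k+1})=1$ implies $\Psi(z_k)=1$. Hence $\gamma$ is the $j$th unit vector, where $j$ is the first index with $z_j<1/2$.

It follows that $\nabla_yF=y-\mathrm D\rho(y)h$ with
\[
h=\frac{A_2}{\sqrt2}(v_j+e'),\qquad e'=\frac{\sqrt2A_1}{A_2}\sum_k\Psi'(a_k)z_kv_k .
\]
At most four terms of the sum are nonzero, so its norm is at most $16\|V\|$ and $\|e'\|\le0.02$. By~\eqref{eq:align}, $a_j\ge0.96(0.995-0.02)-0.02>3/4$. Then $\lambda_j\ge A_1$, and~\eqref{eq:push} contradicts $z_j<1/2$.
\end{proof}

\subsection{Reduction to one estimation problem}
Fix a nonempty set $\B\subset\V$ and a probability vector $\pi$ on $\V$ that vanishes on $\B$. Let $\beta$ be the uniform probability vector on $\B$.

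An \emph{$(s,\tau,b)$-protocol} is defined as follows. Let $\theta$ and all $Z_{i,t}$ be independent $\mathcal N(0,I_p)$ vectors. Agent $i$ has the input
\[
X_i=(X_{i,t})_{t=1}^\tau,\qquad X_{i,t}=\sqrt{s\pi_i/\tau}\,\theta+Z_{i,t}.
\]
The agents emit finitely many symbols $W_1,W_2,\dots$ in a fixed order of speakers. Each position is either \emph{public}, and heard by everyone, or \emph{local}, and heard by the speaker and its neighbors. A symbol is a deterministic function of the speaker's input and of the earlier symbols it has heard. There are $n\tau$ public symbols, each with at most $b+2$ values. Local symbols are binary strings. Their lengths are determined by the earlier public symbols and add up to at most $b$. Let $\Pi_\B$ be the sequence of symbols heard by agents of $\B$.

\begin{lemma}\label{lem:red}
Let $K=\lfloor N/(48C_1^2)\rfloor$, $\tau=\lceil4T/K\rceil$, $b=\lfloor32B/K\rfloor$ and $s=C_2\kappa$, where $C_2\ge1$ is a large universal constant. Under the hypothesis of Theorem~\ref{th:lower}(i), we have $n\tau\le C\kappa\sigma^2/\epsilon^2$, and some $(s,\tau,b)$-protocol satisfies
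\begin{equation}\label{eq:need}
\II(\theta;\Pi_\B)\ge p/50 .
\end{equation}
If $n\beta_i\le3$ and $n\pi_i\le8$ for all $i$, then the hypothesis of Theorem~\ref{th:lower}(ii) suffices.
\end{lemma}
\begin{proof}
\textbf{(i)} \emph{The instance.} Put
\[
F_i=F^0+n\beta_iF^{\rm lock}+n\pi_iF^{\rm key},\qquad f_i(x)=2\epsilon\lambda F_i(x/\lambda),\qquad\lambda=24C_1\epsilon/L .
\]
Add independent $\mathcal N(0,\sigma_i^2I_d/d)$ noise to each gradient of $f_i$, where $\sigma_i^2=n\pi_i\sigma^2/8$. For a regular draw, Lemma~\ref{lem:hard}(a) gives Assumptions~\ref{as:smooth}--\ref{as:init} with $L_i=L(1+n\beta_i+n\pi_i)/12$. The instance is uniform under the last condition of the lemma. From now on we rescale queries by $1/\lambda$ and answers by $1/(2\epsilon)$, and work with the $F_i$.

By Lemma~\ref{lem:gauss}(b) and~\eqref{eq:regime}, the draw is regular with probability at least $0.99$. By Markov's inequality and Lemma~\ref{lem:hard}(b), with probability at least $0.99(1-\frac14-\frac18)>0.61$ the output has $z_K\ge1/2$ and at most $8B$ bits are sent.

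\textbf{(ii)} \emph{The ideal run.} Let $F_i^{(k)}$ be $F_i$ with $u_k,\dots,u_K$ replaced by zero, and let $F_i^{(K+1)}=F_i$. The function $F_i^{(k)}$ involves only $u_1,\dots,u_{k-1}$ and $v_1,\dots,v_k$. It does not involve $v_k$ if $\pi_i=0$. Moreover, $\nabla F_i(x)=\nabla F_i^{(k)}(x)$ provided that
\begin{equation}\label{eq:agree}
z_l<\tfrac14\ \text{ for all }l\ge k,\qquad\text{and, if }i\in\B,\quad a_l<\tfrac12\ \text{ for all }l\ge k .
\end{equation}

The \emph{ideal run} uses the same seed and noise as the real run, and keeps a level $k$, initially $1$. In each iteration the queries are chosen first. If $k\le K$ and some agent of $\B$ queries a point with $a_k\ge1/2$, the level rises by one. Then all queries are answered from the functions of the current level. Let $t_k$ be the iteration in which the level leaves $k$, with $t_k=\infty$ if there is none, and put $t_0=1$.

\emph{Run $l$} is the same process with the level capped at $l$. Its queries and output are independent of $u_l$ and $v_{l+1}$. Consider the event that, for some $l\le K$, a query or the output of run $l$ has $z_l\ge1/4$, or has $a_{l+1}\ge1/2$ with $l<K$. By Hoeffding's inequality and the Gaussian tail bound, its probability is at most
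\[
K(nT+1)(e^{-d_0/32}+e^{-p/8})\le0.01 .
\]
Here we used that~\eqref{eq:regime} gives $nT\le d^2$ and makes $d_0$ a large multiple of $\ln(nd)$.

Exclude this event, and consider an iteration of the ideal run that is answered at level $k\le K$. Its queries are those of run $l$ for every $l\ge k$. So they have $z_l<1/4$ for $l\ge k$, and $a_l<1/2$ for $l>k$. Queries from $\B$ also have $a_k<1/2$: either the test at level $k$ has just failed, or the level has just risen and the queries are those of run $k-1$. Thus~\eqref{eq:agree} holds, and by induction the real and the ideal run coincide. If $t_K=\infty$, their output is that of run $K$, and it has $z_K<1/4$. Hence, with probability at least $0.6$, the ideal run has $t_K\le T$ and sends at most $8B$ bits.

In particular $K\le T$. So $\tau\le5T/K$, and~\eqref{eq:regime} gives $n\tau\le C\kappa\sigma^2/\epsilon^2$.

\textbf{(iii)} \emph{A cheap stage.} Stage $k$ consists of the iterations $t_{k-1},\dots,t_k-1$. Call it cheap if $t_k\le T$, it has at most $\tau$ iterations, and at most $b$ bits are sent in it. On the event just found, at least $K/2$ stages are cheap. So some fixed stage $k$ is cheap with probability at least $0.3$. Fix values of the seed, of $(u_l,v_l)_{l<k}$, of $t_{k-1}$, and of the noise before iteration $t_{k-1}$, for which the conditional probability is at least $0.3$. This fixes what each agent knows at the start of the stage. The vector $\theta=\theta_k$ and the later noise keep their original joint law.

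\textbf{(iv)} \emph{Simulation.} At level $k$, an agent with $\pi_i=0$ can compute its own answers. For $\pi_i>0$, an answer has the form
\[
\psi_i(x)+n\pi_iG(x)\theta+\mathcal N\Big(0,\frac{n\pi_i\sigma^2}{32\epsilon^2d}I_d\Big),
\]
where $\psi_i$ and $G$ are now known. The matrix $G(x)^\top$ is $-A_2/\sqrt p$ times the Jacobian of $x\mapsto\rho(\gamma)_k\,\rho(y)$, so $\|G(x)\|\le C/\sqrt p$.

The vector $\psi_i(x)+n\sqrt{\pi_i\tau/s}\,G(x)X_{i,t}$ has the same conditional mean as the answer. Its noise covariance is at most $Cn^2\pi_i\tau I_d/(sp)$. For large $C_2$ this is below the covariance of the answer, because $p\ge d/2$ and $n\tau\le C\kappa\sigma^2/\epsilon^2$. Adding auxiliary Gaussian noise therefore reproduces the law of the answer.

In this way the agents simulate $\tau$ iterations of run $k$, starting at $t_{k-1}$. Iterations after $T$ are empty. In each iteration, every agent first announces publicly the length of its message, capped at $b+1$. The messages are then sent as local symbols. Once the announced total exceeds $b$, all further messages are replaced by empty ones.

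The queries of $\B$ in iterations $t_{k-1},\dots,t_{k-1}+\tau$ are functions of $\Pi_\B$. With probability at least $0.3$, one of them has $\langle\theta,\rho(y)\rangle\ge\sqrt p/2$. Fix the auxiliary randomness so that this remains true. The result is an $(s,\tau,b)$-protocol. If $\theta$ were independent of $\Pi_\B$, the same event would have probability at most $n(\tau+1)e^{-p/8}\le e^{-p/10}$. Data processing for relative entropy gives $\II(\theta;\Pi_\B)\ge0.3\,p/10-\ln2\ge p/50$.
\end{proof}

\subsection{Information leaving a cluster}
Consider any $(s,\tau,b)$-protocol, and put $H_0=n\tau\ln(b+2)$. Let $\dep(i)$ be the distance from $i$ to $\B$. For an interval $S\subset\mathbb Z$, let $\V_S=\{i:\dep(i)\in S\}$. An \emph{$S$-cluster} is a connected component $U$ of the subgraph induced by $\V_S$, and its \emph{length} is $|S|$. An agent of $U$ is \emph{interior} if its depth is not an endpoint of $S$. All neighbors of an interior agent lie in $U$.

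Fix an integer $g\ge2$. If $|S|\ge2^g$ is a power of two, let $S^\circ$ be $S$ without its first and last $2^{-g}|S|$ elements, and put $U^\circ=U\cap\V_{S^\circ}$.

For a family $\mathcal U$ of disjoint clusters, let $\Pi^{\mathcal U}$ consist of all symbols except the local symbols of their interior agents. The clusters of $\mathcal U$ and the remaining single agents are called \emph{groups}. Write $\Pi^{\mathcal U}_{<j}$ for the part of $\Pi^{\mathcal U}$ before position $j$. The symbols emitted in a group up to position $j$ are determined by its inputs and $\Pi^{\mathcal U}_{<j}$. So each value of $\Pi^{\mathcal U}_{<j}$ corresponds to a product set of group inputs, and
\begin{equation}\label{eq:rect}
\text{the inputs of the groups are independent given }(\theta,\Pi^{\mathcal U}_{<j}),\text{ and also given }(\theta,\Pi^{\mathcal U}).
\end{equation}

Define the \emph{leakage} of $U$ as $\Lambda(U)=\II(X_{U^\circ};\Pi^{\{U\}}\mid\theta)$. If $U\in\mathcal U$, the pairs $(\Pi^{\mathcal U},X_{\V\setminus U})$ and $(\Pi^{\{U\}},X_{\V\setminus U})$ determine each other. By~\eqref{eq:rect}, $X_{\V\setminus U}$ adds no information about $X_{U^\circ}$ in either pair. Hence
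\begin{equation}\label{eq:same}
\Lambda(U)=\II(X_{U^\circ};\Pi^{\mathcal U}\mid\theta)\qquad\text{whenever }U\in\mathcal U .
\end{equation}
For $\eta>0$, call an $S$-cluster $U$ \emph{quiet} if
\[
\min S\ge1,\qquad\Lambda(U)\le\eta p,\qquad\pi(U\setminus U^\circ)\le\eta\,\pi(U).
\]

The next lemma combines the Fisher information method of~\cite{barnes} with the use of the log-Sobolev inequality in~\cite{aras}.
\begin{lemma}\label{lem:fisher}
(a) $\II(\theta;\Pi_\B)\le s(b+H_0)\max_i\pi_i$.

(b) If a family of disjoint quiet clusters has total $\pi$-mass at least $1-4\eta$, then $\II(\theta;\Pi_\B)\le5s\eta p$.
\end{lemma}
\begin{proof}
Let $\mathcal U$ be empty in (a) and the given family in (b), and put $\Pi=\Pi^{\mathcal U}$. No agent of depth $0$ or $1$ is interior, so $\Pi$ contains $\Pi_\B$. For $A\subseteq\V$, let
\[
Y_A=\sum_{i\in A}\sqrt{\pi_i/\tau}\sum_{t=1}^\tau Z_{i,t}\sim\mathcal N(0,\pi(A)I_p),\qquad\mathcal J(A)=\E\|\E[Y_A\mid\Pi,\theta]\|^2 .
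\]
Differentiating the Gaussian density gives $\nabla_\theta\ln\PP(\Pi\mid\theta)=\sqrt s\,\E[Y_\V\mid\Pi,\theta]$. Apply Lemma~\ref{lem:gauss}(a) to $\theta\mapsto\PP(\Pi=w\mid\theta)$ for each value $w$ of positive probability, and sum over $w$. This gives $\II(\theta;\Pi)\le\frac s2\mathcal J(\V)$.

For different groups $A$ and $A'$, property~\eqref{eq:rect} gives
\[
\E\big\langle\E[Y_A\mid\Pi,\theta],\E[Y_{A'}\mid\Pi,\theta]\big\rangle=\E\langle Y_A,Y_{A'}\rangle=0 .
\]
So $\mathcal J(\V)$ is the sum of $\mathcal J(A)$ over the groups. By Lemma~\ref{lem:gauss}(c), every set $A$ satisfies $\mathcal J(A)\le\pi(A)\min\{p,2\II(X_A;\Pi\mid\theta)\}$.

The inputs are independent given $\theta$, so $\sum_i\II(X_i;\Pi\mid\theta)\le\HH(\Pi)\le b+H_0$. This proves (a). In (b), a quiet cluster has $\mathcal J(U)\le2\mathcal J(U^\circ)+2\mathcal J(U\setminus U^\circ)\le6\eta p\,\pi(U)$ by~\eqref{eq:same}. The single agents contribute at most $4\eta p$ in total.
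\end{proof}

The following lemma says that a transmitted bit can serve only about $g$ distance scales. Splitting entropy over scales in this way comes from the lower bounds for the coin problem in streaming~\cite{coin,multipass}, which correspond to passes along a path.
\begin{lemma}\label{lem:scales}
The sum of $\Lambda(U)$ over all intervals $S$ whose length is a power of two in $[2^g,n]$, and over all $S$-clusters $U$, is at most $2gb+2nH_0$.
\end{lemma}
\begin{proof}
Let $\Pi^S$ be $\Pi^{\mathcal U}$ for the family of all $S$-clusters, and let $O_j(S)=(\theta,\Pi^S_{<j},X_{\V\setminus\V_S})$. If $S'\subseteq S$, then $O_j(S)$ is a function of $O_j(S')$. For a local symbol $W_j$ whose speaker has depth $t$, put
\[
\phi_j(\ell)=\HH\big(W_j\mid O_j([t,t+\ell-1])\big)+\HH\big(W_j\mid O_j([t-\ell+1,t])\big).
\]
This is nonnegative and nondecreasing in $\ell$. The conditioning determines the length of $W_j$, so $\sum_j\phi_j(\ell)\le2b$.

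Let $|S|=\ell$. By~\eqref{eq:same}, independence of the inputs given $\theta$, and the chain rule,
\[
\sum_{S\text{-clusters }U}\Lambda(U)\le\II(X_{\V_{S^\circ}};\Pi^S\mid\theta)=\sum_{j:\,W_j\text{ in }\Pi^S}\II(X_{\V_{S^\circ}};W_j\mid\theta,\Pi^S_{<j}).
\]
By~\eqref{eq:rect}, a term vanishes if its speaker is outside $\V_S$. A public symbol from $\V_S$ contributes at most $\ln(b+2)$.

Every other term belongs to a local symbol whose speaker's depth is an endpoint of $S$. Let $S'$ be the $2^{-g}\ell$ elements of $S$ nearest to that endpoint. By~\eqref{eq:rect}, $\HH(W_j\mid\theta,\Pi^S_{<j})=\HH(W_j\mid O_j(S))$. Since $S'$ and $S^\circ$ are disjoint, $(\theta,\Pi^S_{<j},X_{\V_{S^\circ}})$ is a function of $O_j(S')$. So the term is at most $\HH(W_j\mid O_j(S))-\HH(W_j\mid O_j(S'))$.

Each depth lies in $\ell$ intervals of length $\ell$. It is the left endpoint of one of them and the right endpoint of one. The total for length $\ell$ is therefore at most
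\[
\ell H_0+\sum_j\big(\phi_j(\ell)-\phi_j(2^{-g}\ell)\big).
\]
In the sum over $\ell$, each increment $\phi_j(2^{r+1})-\phi_j(2^r)$ is counted at most $g$ times, and the lengths add up to at most $2n$.
\end{proof}

\subsection{Placing the signal on a general graph}
Here $\B=\{o\}$ for an arbitrary agent $o$. Let $U(i,r)$ be the $[\dep(i)-r,\dep(i)+r]$-cluster that contains $i$. Put $r_k=2^{2^k}$. Fix integers $a\ge1$ and $k_0\ge2$ with $r_{k_0}\ge2^a$. Given sets $\M_k\subseteq\V$ for $k\ge k_0$, define
\[
\mathcal P=\{(i,r):\ k\ge k_0,\ i\in\M_k,\ r\text{ a power of two in }[r_k,r_k^2)\},\qquad\text{so that}\quad|\mathcal P|=\sum_k2^k|\M_k| .
\]
The vector $\pi$ below is a proportionally fair allocation in the sense of~\cite{kelly}.

\begin{lemma}\label{lem:place}
The sets $\M_k$ can be chosen so that the following hold.

(a) Every $i\in\M_k$ has $\dep(i)>r_k^4$. A cluster of length $\ell\le r_k^4$ contains at most $\ell$ agents of $\M_k$.

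(b) $\Gamma\le C|\mathcal P|+Cr_{k_0}^8n$.

(c) If $\mathcal P\neq\emptyset$, there is a probability vector $\pi$ with $\pi_o=0$ such that, for $(i,r)$ uniform in $\mathcal P$,
\begin{equation}\label{eq:fair}
\pi(A)\ge\PP\big(U(i,r)\subseteq A\big)\ \text{ for all }A\subseteq\V,\qquad\E\ln\frac{\pi(U(i,2^ar))}{\pi(U(i,r))}\le7a .
\end{equation}
\end{lemma}
\begin{proof}
(a) Let $R_k=r_k^8$. Take $P_{R_k}$ agents with pairwise distances above $R_k$. All but at most one of them have depth above $R_k/2$. From each of those, take the first $R_k/4$ vertices of a shortest path to $o$, and call them a \emph{segment}. A segment has at most one vertex of each depth, and its depths exceed $R_k/4\ge r_k^4$. Different segments are more than $R_k/2$ apart.

Let $\M_k$ consist of the segment vertices $i$ for which $U(i,r_k^4)$ meets no other segment. A cluster of length $\ell\le r_k^4$ that contains such an $i$ lies in $U(i,r_k^4)$. It therefore meets only one segment, which proves (a).

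(b) If a segment vertex $i$ is not in $\M_k$, then $U(i,r_k^4)$ contains a simple path from $i$ to another segment. Charge $i$ to the first $R_k/4$ vertices of this path. An agent is charged from at most one segment, and only by vertices whose depth is within $r_k^4$ of its own. So it is charged at most $3r_k^4$ times, and
\[
|\M_k|\ge(P_{R_k}-1)R_k/4-12n/r_k^4 .
\]
If $R_k<D$, then $P_{R_k}\ge2$. Since $R_{k+1}=R_k^2$, Lemma~\ref{lem:pack} gives
\[
\sum_{R_k\le r<\min\{R_{k+1},D\}}P_r\le8R_kP_{R_k}(1+\ln R_k)\le C2^k\big(|\M_k|+n/r_k^4\big).
\]
Sum over $k\ge k_0$, and use $P_r\le n$ for $r<R_{k_0}$.

(c) Let $\pi$ maximize $\sum_{(i,r)\in\mathcal P}\ln\pi(U(i,r))$ over all probability vectors. The optimality conditions state that, for each agent $j$,
\[
\sum_{(i,r)\in\mathcal P:\ j\in U(i,r)}\frac1{\pi(U(i,r))}\le|\mathcal P|,\qquad\text{with equality if }\pi_j>0 .
\]
The multiplier $|\mathcal P|$ is found by multiplying by $\pi_j$ and summing over $j$. Hence $\pi(U(i,r))\ge1/|\mathcal P|$. Also $\pi_o=0$, because $o$ lies in none of these clusters. Multiplying by $\pi_j$ and summing over $j\in A$ gives
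\[
\pi(A)=\E\,\frac{\pi(A\cap U(i,r))}{\pi(U(i,r))},
\]
which implies the first part of~\eqref{eq:fair}.

For $i\in\M_k$, telescoping over the powers of two $r\in[r_k,r_k^2)$ gives
\[
\sum_r\ln\frac{\pi(U(i,2^ar))}{\pi(U(i,r))}\le a\ln\frac{\pi(U(i,r_k^3))}{\pi(U(i,r_k))}\le a\ln\big(|\mathcal P|\,\pi(U(i,r_k^3))\big).
\]
If $j\in U(i,r_k^3)$, then $i\in U(j,2r_k^3)$, and this cluster has length at most $r_k^4$. So (a) gives $\sum_{i\in\M_k}\pi(U(i,r_k^3))\le r_k^4$. Put $y_k=|\M_k|/|\mathcal P|$, so that $\sum_k2^ky_k=1$. By Jensen's inequality and $y\ln(1/y)\le\sqrt y$, the expectation in~\eqref{eq:fair} is at most
\[
a\sum_ky_k\ln(r_k^4/y_k)\le a\Big(4\ln2+\sum_k2^{-k/2}\Big)\le7a .\qedhere
\]
\end{proof}

\subsection{Completion of the proof}
Let $K,\tau,b,s$ be as in Lemma~\ref{lem:red}, and put $\eta=1/(300s)$. Choose the integers $a\ge1$, $g\ge2$ and $k_0\ge2$, in this order, so that
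\[
2^{1-a}\le\eta,\qquad2^{1-g}e^{7a/\eta}\le\eta^2,\qquad r_{k_0}\ge2^{\max\{a,g\}} .
\]
They depend only on $\kappa$. We have $B\ge bK/32$, $K\ge cN$ and $p\ge d/2$. So it suffices to show $b\ge c_\kappa p\,\Gamma$, or $b\ge c_\kappa pn$ for the first claim of part (ii). Since $\Gamma\le n^2$, we may assume $b\le n^2d$. Then $n\tau\le C\kappa\sigma^2/\epsilon^2$ and~\eqref{eq:regime} give
\begin{equation}\label{eq:H0}
H_0\le\eta^2p/4 .
\end{equation}
Note that $5s\eta p<p/50$. By Lemma~\ref{lem:fisher}(b), a protocol that satisfies~\eqref{eq:need} has no family of disjoint quiet clusters of mass at least $1-4\eta$.

\textbf{(i)} \emph{Every graph, uniform instances.} Let $\B$ be any $\lfloor n/2\rfloor$ agents, and let $\pi$ be uniform on the others. Lemmas~\ref{lem:red} and~\ref{lem:fisher}(a) give $p/50\le2s(b+H_0)/n$. With~\eqref{eq:H0}, this yields
\begin{equation}\label{eq:base}
b\ge2\eta pn .
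\end{equation}

\textbf{(ii)} \emph{Every graph, all instances.} Let $\B=\{o\}$ and apply Lemma~\ref{lem:place}. If $|\mathcal P|<n$, then $\Gamma\le C_\kappa n$ and~\eqref{eq:base} suffices. Otherwise $\Gamma\le C_\kappa|\mathcal P|$, and it is enough to refute $b\le\eta^2p|\mathcal P|/(4g)$. Assume this bound. Take $\pi$ from Lemma~\ref{lem:place}(c), and the protocol from Lemma~\ref{lem:red}.

Draw $t^*$ uniformly from $\{0,\dots,2^n-1\}$. For each power of two $\ell\le n$, tile $\mathbb Z$ by the intervals $[t^*+j\ell,t^*+(j+1)\ell-1]$, $j\in\mathbb Z$. Any two clusters of such tiles are nested or disjoint.

Independently, draw $(i,r)$ uniformly from $\mathcal P$, and let $k$ be the index determined by $r$. Let $U$ be the cluster of $i$ for the tile of length $\ell=2^ar$ that contains $\dep(i)$. We have $2^g\le\ell\le r_k^3<\dep(i)<n$, so this tile consists of positive integers. Also $U\subseteq U(i,2^ar)$. Each of the following four events has probability at most $\eta$.
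\begin{itemize}
\item $U(i,r)\not\subseteq U$. This requires $\dep(i)$ to be among the first or last $r$ elements of its tile, which has probability $2^{1-a}$.
\item $\pi(U(i,2^ar))>e^{7a/\eta}\pi(U(i,r))$. Use~\eqref{eq:fair} and Markov's inequality.
\item The previous event fails, and $\pi(U\setminus U^\circ)>\eta\,\pi(U(i,r))$. A given depth lies in $S\setminus S^\circ$ for its tile $S$ with probability $2^{1-g}$. So $\E[\pi(U\setminus U^\circ)\mid i,r]\le2^{1-g}\pi(U(i,2^ar))\le\eta^2\pi(U(i,r))$, and Markov's inequality applies.
\item $\Lambda(U)>\eta p$. An interval of length $\ell$ is a tile with probability $1/\ell$, and each of its clusters contains at most $\ell$ agents of $\M_k$. Different values of $r$ give different lengths. So Lemma~\ref{lem:scales} and~\eqref{eq:H0} give $\E\Lambda(U)\le(2gb+2nH_0)/|\mathcal P|\le\eta^2p$.
\end{itemize}
Hence there is a value of $t^*$ for which, with probability at least $1-4\eta$ over $(i,r)$, the cluster $U$ is quiet and contains $U(i,r)$. By~\eqref{eq:fair}, the union of these quiet clusters has mass at least $1-4\eta$. The maximal ones among them are disjoint and have the same union. This contradiction proves Theorem~\ref{th:lower}(i).

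\textbf{(iii)} \emph{Grids and tori, uniform instances.} Let the graph have $l$ columns of $w\le l$ agents each. By Section~\ref{sec:ex}, $\Gamma\le C(n+l\ln l)$. In view of~\eqref{eq:base}, we may assume $l\ge C_\kappa$. Let $\B$ be the first $\lfloor l/2\rfloor$ columns. Let $\pi$ be uniform on the next $l'=\lfloor l/4\rfloor$ columns, which have depths $1,\dots,l'$. Then $n\beta_i\le3$ and $n\pi_i\le8$, so Lemma~\ref{lem:red} provides a protocol. Let $J$ be the number of powers of two in $[2^g,\eta l']$, so that $Jl'\ge c\,l\ln l$. Again by~\eqref{eq:base}, we may assume $Jl'\ge n$.

Suppose $b\le\eta^2pJl'/(4g)$. Then the sum in Lemma~\ref{lem:scales} is at most $\eta^2pJl'$. So for one of these $J$ lengths $\ell$, and for one of the $\ell$ tilings of that length, the total leakage is at most $\eta^2pl'/\ell$. At most $\eta l'/\ell$ clusters of this tiling have leakage above $\eta p$, and their total mass is at most $\eta$.

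The tiles inside $[1,l']$ carry mass at least $1-2\eta$. For each of them, one cluster $U$ carries all its mass, and $\pi(U\setminus U^\circ)=2^{1-g}\pi(U)\le\eta\,\pi(U)$. Thus disjoint quiet clusters have mass at least $1-3\eta$, which is a contradiction. Hence $b\ge c_\kappa p\,\Gamma$. Together with~\eqref{eq:base}, this proves Theorem~\ref{th:lower}(ii). \qed

\begin{thebibliography}{99}
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{choco} A. Koloskova, T. Lin, S. U. Stich, and M. Jaggi, ``Decentralized deep learning with arbitrary communication compression,'' in \emph{ICLR}, 2020.
\bibitem{xie} A. Xie, X. Yi, X. Wang, M. Cao, and X. Ren, ``A communication-efficient stochastic gradient descent algorithm for distributed nonconvex optimization,'' arXiv:2403.01322, 2024.
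\bibitem{motef} R. Islamov, Y. Gao, and S. U. Stich, ``Towards faster decentralized stochastic optimization with communication compression,'' arXiv:2405.20114, 2024.
\bibitem{cedef} S. A. Alghunaim and K. Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013, 2026.
\bibitem{neolithic} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' arXiv:2206.03665, 2022.
\bibitem{tyurin} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{korhonen} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222, 2020.
\bibitem{kim} M. Kim, ``Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation,'' arXiv:2606.00703, 2026.
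\bibitem{zhang} Y. Zhang, J. C. Duchi, M. I. Jordan, and M. J. Wainwright, ``Information-theoretic lower bounds for distributed statistical estimation with communication constraints,'' in \emph{NeurIPS}, 2013.
\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{STOC}, 2016.
\bibitem{barnes} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{su} H.-I. Su and A. El Gamal, ``Distributed lossy averaging,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{yang} Y. Yang, P. Grover, and S. Kar, ``Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling,'' \emph{IEEE Trans. Inf. Theory}, 2017.
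\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{NeurIPS}, 2017.
\bibitem{relay} T. Vogels \textit{et al.}, ``RelaySum for decentralized deep learning on heterogeneous data,'' in \emph{NeurIPS}, 2021.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
\bibitem{ef21} P. Richt\'arik, I. Sokolov, and I. Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{NeurIPS}, 2021.
\bibitem{gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, 1975.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
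\bibitem{kry} S. Khuller, B. Raghavachari, and N. Young, ``Balancing minimum spanning trees and shortest-path trees,'' \emph{Algorithmica}, 1995.
\bibitem{goel} A. Goel and D. Estrin, ``Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk,'' in \emph{SODA}, 2003.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{xia} Y. Xia and X.-T. Yuan, ``On global joint lower bounds in zeroth-order nonconvex optimization,'' arXiv:2610.19652, 2026.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\bibitem{aras} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, ``A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors,'' in \emph{ISIT}, 2019.
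\bibitem{coin} M. Braverman, S. Garg, and D. P. Woodruff, ``The coin problem with applications to data streams,'' in \emph{FOCS}, 2020.
\bibitem{multipass} M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, ``A new information complexity measure for multi-pass streaming with applications,'' in \emph{STOC}, 2024.
\bibitem{kelly} F. Kelly, ``Charging and rate control for elastic traffic,'' \emph{Eur. Trans. Telecommun.}, 1997.
\end{thebibliography}
\end{document}
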